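# On the apparent separability of identical populations: the sharp constant for depth-based classifiers and a distribution-free algorithm that attains it

Claude

*Autonomous unpublished manuscript*

Even when two populations are identical, a separating surface with $m$ coefficients can be fitted to $N$ observations so that it misclassifies fewer than half of them. The shortfall is known to be at most of order $\sqrt{m/N}$, and finding the best surface is NP-hard in general. This paper determines the constant and shows that it is attained in polynomial time. For equal sample sizes, as $m\to\infty$ and $m/N\to0$, the smallest training error is $\frac12-\frac12\{c_*+o_P(1)\}\sqrt{m/N}$, where
$$c_*=\frac{\sqrt2+\pi/2+\log(1+\sqrt2)}{\sqrt\pi}=2.181\ldots$$
This holds for hyperplanes under elliptic distributions and distributions with independent components. It also holds for polynomial surfaces of any fixed degree under normal and Pearson type VII distributions. The algorithm needs no model for the measurements. It reaches this value on every fixed data cloud whose weighted hat matrix has nearly equal leverages and satisfies a Lindeberg condition. We also obtain the exact size of the uniform error of empirical half-space depth and the sharp constant in the Vapnik–Chervonenkis theorem for these surfaces and distributions.

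*Keywords:* elliptic symmetry; half-space depth; Hessian ascent; misclassification rates; Rademacher complexity; regression depth; spherical spin glass; Vapnik–Chervonenkis dimension

## 1. Introduction

The regression depth classifier selects, from a finite-dimensional family of separating surfaces, one with the smallest training misclassification rate (Rousseeuw and Hubert 1999; Christmann and Rousseeuw 2001). Ghosh and Chaudhuri (2005) proved that this minimum converges to its population counterpart, and they allowed the number $m$ of coefficients to grow with the sample size $N$. Since exact minimization was out of reach, they smoothed the indicator functions and used gradient descent from several starting points.

Their work leaves two questions. How much of the separation found in this way is due to chance? Can an efficient smoothing method find all of it? Both questions arise in their purest form when the populations are identical, because the population misclassification rate is then constant and cannot guide the search. The same questions arise for the half-space depth (Tukey 1975) of the centre of a symmetric distribution.

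Cover (1965) found the probability of complete separation, which is the same for all points in general position. When $N$ is much larger than $m$, the theory of Vapnik and Chervonenkis (1971) and Dudley (1978) bounds the chance separation by a multiple of $\sqrt{m/N}$, but does not identify the multiple. For normal data and hyperplanes, the problem goes back to Gardner and Derrida (1988), and physical arguments indicate full replica symmetry breaking (Györgyi and Reimann 1997). Abbara *et al.* (2020) studied it through finite-step approximations, and Aubin (2021) asked whether the constant can be computed exactly. At a fixed ratio $N/m$, the free energy of the spherical perceptron is treated in OpenAI (2026).

On the computational side, the problem is NP-hard (Johnson and Preparata 1978). For normal data and fixed $N/m$, Montanari and Zhou (2024, 2026) and Huang *et al.* (2026) describe the values reached by message passing and Lipschitz algorithms through variational problems. Whether such a value is the true optimum depends on a further condition, the absence of an overlap gap.

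In this paper we answer both questions for $1\ll m\ll N$. The main result, Theorem 3.1, concerns a fixed data cloud in which only the labels are random. It shows that a polynomial-time algorithm reaches the constant $c_*$ under two conditions that can be checked on the pooled sample. Theorem 3.2 shows that no surface does better for the standard populations of discriminant analysis.

Several of the ideas come from earlier work. Ascent along the Hessian from the centre of a ball is due to Subag (2021), and Montanari and Zhou (2026) apply it to a Gaussian surrogate of an empirical risk. The functional in (4.2) below has the form found by Huang and Sellke (2023) for spin glasses. Random steps shaped by the Hessian were used by Jekel *et al.* (2024), and random steps shaped by a convex program by Bansal (2010). The semicircle law in Lemma A.2 is an instance of the intrinsic freeness studied by Bandeira *et al.* (2023). Our upper bound passes to a spin glass in the manner of Dembo *et al.* (2017), and then uses the formula of Chen and Sen (2017).

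## 2. Description of the methodology

### 2.1. Regression depth and separating surfaces

Let $x_1,\ldots,x_N\in\mathbb R^d$ be the pooled training sample, with $n_1$ observations from the first class and $n_2$ from the second. We assume throughout that $\lambda=n_1/N$ stays in a fixed closed subinterval of $(0,1)$. Let $z(x)\in\mathbb R^m$ be a vector of features and put $z_i=z(x_i)$. For surfaces of degree $p$, the features are all monomials of degree at most $p$, so that $m=\binom{d+p}{p}$.

Write $h_\alpha(x)=\operatorname{sgn}\{\alpha^Tz(x)\}$, with $\operatorname{sgn}(0)=-1$. For equal priors, the training misclassification rate is
$$\Delta_{\mathbf n}(\alpha)=\frac1{2n_1}\sum_{i\in\text{class }1}I\{h_\alpha(x_i)=-1\}+\frac1{2n_2}\sum_{i\in\text{class }2}I\{h_\alpha(x_i)=1\}.$$
Its minimum over $\alpha$ is the weighted regression depth. Code the labels as $\sigma_i=\{(1-\lambda)/\lambda\}^{1/2}$ in class 1 and $\sigma_i=-\{\lambda/(1-\lambda)\}^{1/2}$ in class 2. Then
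$$\Delta_{\mathbf n}(\alpha)=\frac12-\frac{r_{\mathbf n}}4\cdot\frac1{\sqrt{mN}}\sum_{i=1}^N\sigma_ih_\alpha(x_i),\qquad r_{\mathbf n}=\Big\{m\Big(\frac1{n_1}+\frac1{n_2}\Big)\Big\}^{1/2}.\tag{2.1}$$
We say that the labels are *assigned at random* if class 1 is a uniformly chosen subset of size $n_1$. For identical populations, this is their conditional law given the pooled sample.

### 2.2. Standardization of the pooled sample

The problem is unchanged by a nonsingular linear map of the features, or by multiplying each $z_i$ by a positive weight $\omega_i$. Assume that the $z_i$ span $\mathbb R^m$. For weights chosen without using the labels, put
$$v_i=\Big(\frac mN\sum_j\omega_j^2z_jz_j^T\Big)^{-1/2}\omega_iz_i,\qquad P_{ij}=\frac mN\,v_i^Tv_j .$$
Thus $P$ is the hat matrix of the weighted features, and $\sum_iP_{ii}=\sum_{i,j}P_{ij}^2=m$. We use the conditions

**(D1)** $\displaystyle\frac1m\sum_i\Big|P_{ii}-\frac mN\Big|\to0$;

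**(D2)** $\displaystyle\frac1m\sum_{i,j}P_{ij}^2\,I\Big\{|P_{ij}|>t\frac mN\Big\}\to0$ for every $t>0$.

For points in general position there are always weights that make the leverages exactly equal (Tyler 1987; Forster 2002). The real restriction is therefore (D2). It says that the sum of squared cosines between standardized observations comes mainly from nearly orthogonal pairs.

## 3. Large-sample properties of regression depth and half-space depth

All limits are taken as $m\to\infty$ and $m/N\to0$, with no restriction on either rate. Running times count arithmetic operations on real numbers, evaluations of elementary functions, spectral decompositions and draws of random variables.

**Theorem 3.1.** *For every $\gamma>0$ there is a randomized algorithm, running in time polynomial in $N$, with the following property. Take any sequence of fixed pooled samples and weights satisfying* (D1) *and* (D2), *and let the labels be assigned at random. Then, for all large $N$, the output $\hat\alpha$ satisfies*
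$$\mathrm E\,\Delta_{\mathbf n}(\hat\alpha)\le\frac12-\frac{c_*-\gamma}4\,r_{\mathbf n}.$$
*Moreover, $\min_\alpha\Delta_{\mathbf n}(\alpha)\le\frac12-\frac14\{c_*-o_P(1)\}r_{\mathbf n}$.*

To show that the constant cannot be improved, we consider distributions $F$ of $x=\mu+By$, with $B$ nonsingular, in three models.

(a) The vector $y$ is spherically symmetric with no atom at the origin, and the surfaces are hyperplanes.

(b) The coordinates of $y$ are independent with mean 0 and variance 1. Their fourth moments and densities are bounded by a fixed constant, and the surfaces are hyperplanes.

(c) The vector $y$ equals $SG$, where $G$ is standard normal and $S>0$ is an independent scalar. The surfaces have any fixed degree $p$.

No moments are required in (a) or (c). Model (c) contains the normal, Cauchy and other Pearson type VII distributions.

**Theorem 3.2.** *Suppose that both samples come from a distribution $F$ in model* (a), (b) *or* (c). *Then*
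$$\frac{4}{r_{\mathbf n}}\Big\{\frac12-\min_\alpha\Delta_{\mathbf n}(\alpha)\Big\}\to c_*$$
*in probability and in mean. Further,* (D1) *and* (D2) *hold in probability for the weights of Section 4.2. With these weights, the algorithm of Theorem 3.1 satisfies, for all large $N$,*
$$\mathrm E\{\Delta_{\mathbf n}(\hat\alpha)-\min_\alpha\Delta_{\mathbf n}(\alpha)\}\le\gamma\,r_{\mathbf n}.$$

The proofs are in the Appendix. In the two corollaries below, $F_N$ is the empirical distribution of a sample of size $N$ from $F$. Also, $HD(x,F)$ is the infimum of the probabilities of closed half-spaces containing $x$.

**Corollary 3.1.** *In each of the models* (a), (b) *and* (c),
$$\sqrt{N/m}\;\sup_\alpha\big|F_N\{\alpha^Tz>0\}-F\{\alpha^Tz>0\}\big|\to c_*/2\quad\text{in probability.}$$

**Corollary 3.2.** *In model* (a), *both $\sqrt{N/d}\,\{\frac12-HD(\mu,F_N)\}$ and $\sqrt{N/d}\,\sup_x|HD(x,F_N)-HD(x,F)|$ converge in probability to $c_*/2=1.090\ldots$*

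Corollary 3.1 can be applied to each of two different populations. It then bounds the uniform difference between training and true misclassification rates, for priors $\pi_1,\pi_2$, by $\{c_*/2+o_P(1)\}\sum_j\pi_j\sqrt{m/n_j}$.

Condition (D2) cannot be dropped from Theorem 3.1. Take distinct points on a line, polynomials of degree $m-1$ and independent labels $\pm1$ with equal probabilities. The classifiers are the sign sequences with fewer than $m$ changes. For a positive integer $r$, charge $2r$ for each change. Let $V^\pm$ be the best net value of $\sum\sigma_ih(x_i)$ over the points seen so far, among sequences that are now in state $\pm$.

Then $(V^+-V^-)/2$ is a simple random walk that is held in place when it tries to leave $[-r,r]$, and $(V^++V^-)/2$ counts the holds. By considering the square of the walk, the expected number of holds is at most $N/(2r+1)$. Hence $\mathrm E\max_h\sum\sigma_ih(x_i)\le N/(2r+1)+2rm$. For the best $r$ this is $\{2+o(1)\}\sqrt{mN}$, and $2<c_*$.

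## 4. Data-analytic implementation

### 4.1. Optimization of $\Delta_{\mathbf n}(\alpha)$

The algorithm smooths the sign function and reduces the bandwidth gradually, while bringing in the labels batch by batch. Put $q_*=1/\sqrt2$ and
$$\Psi(q,y)=2\Phi\Big(\frac y{\sqrt{1-q}}\Big)-1,\qquad\xi(q)=\frac2\pi\arcsin q,\qquad s(q)=\begin{cases}2q\sqrt{1-q^2},&q\le q_*,\\1,&q>q_*,\end{cases}$$
where $\Phi$ is the standard normal distribution function. Primes on $\Psi$ denote derivatives in $y$. For standard normal $Z$, direct integration gives
$$\mathrm E\,\Psi'(q,\sqrt qZ)^2=\xi'(q),\qquad \mathrm E\,\Psi''(q,\sqrt qZ)^2=\xi''(q).\tag{4.1}$$
Since $s(q)\xi'(q)=4q/\pi$ for $q\le q_*$, we also have
$$\int_0^1\sqrt{(s\xi')'(q)}\,dq=\sqrt{\frac2\pi}\Big(1+\int_{\pi/4}^{\pi/2}\sqrt{\tan\theta}\,d\theta\Big)=c_*.\tag{4.2}$$

Fix $0<\epsilon<1/4$ and a large integer $K$, both depending only on $\gamma$ and the range of $\lambda$. Let $\delta=(1-\epsilon)/K$, $L=16/\epsilon^3$, $q_k=k\delta$, $s_k=s(q_k)$, $\Psi_k=\Psi(q_k,\cdot)$, and
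$$a_k=\{\xi'(q_k)(s_{k+1}-s_k)/\delta\}^{1/2},\qquad b_k=\{s_k\xi''(q_k)\}^{1/2}.$$
For an $m\times m$ matrix $U$, write $\tau(U)=m^{-1}\operatorname{tr}U$ and $\|U\|_2=\tau(U^*U)^{1/2}$, and let $\|U\|$ be the operator norm.

The data are prepared as follows.

(i) Draw a binomial $(N,\lambda)$ number, and move randomly chosen observations between the classes until class 1 has that size. The $\sigma_i$ are now independent and bounded, with mean 0 and variance 1.

(ii) Let $\vartheta=N^{-1}\sum_i\big||v_i|^2-1\big|$. Set aside the observations with $\big||v_i|^2-1\big|>\sqrt\vartheta$, and rescale the remaining $v_i$ to unit length. We keep the letter $N$ for their number, and put
$$\kappa=\frac m{N^2}\sum_{i,j}(v_i^Tv_j)^4 .$$

(iii) Put each index independently into one of the batches $I_0,\ldots,I_{K-1}$, choosing $I_k$ with probability $s_{k+1}-s_k$. Let $O_k=I_0\cup\cdots\cup I_{k-1}$.

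Start from $\alpha_0=0$. For $k=0,\ldots,K-1$, put $y_i=v_i^T\alpha_k$ and carry out three steps.

*Step 1.* From the old batches and the new batch, compute
$$H=\sqrt{\frac mN}\sum_{i\in O_k}\sigma_i\Psi_k''(y_i)v_iv_i^T,\qquad V=\frac mN\sum_{i\in O_k}\Psi_k''(y_i)^2v_iv_i^T,$$
$$g=\sqrt{\frac m{N\delta}}\sum_{j\in I_k}\sigma_j\Psi_k'(y_j)v_j,\qquad\Gamma=\frac m{N\delta}\sum_{j\in I_k}\Psi_k'(y_j)^2v_jv_j^T,$$
and put $\eta=\|V-b_k^2I\|_2+\sqrt\kappa$.

*Step 2.* Find a symmetric matrix $A$ that maximizes, to within $\delta$, the function
$$a_k\tau(A^{1/2})+\tfrac12\tau\{H(A-I)\}\tag{4.3}$$
subject to
$$L^{-1}I\preceq A\preceq LI,\qquad\frac1N\sum_i(v_i^TAv_i-1)^2\le\eta.\tag{4.4}$$

*Step 3.* With $U=A^{1/2}(\Gamma+\delta I)^{-1/2}$ and a fresh standard normal vector $\zeta_k$, put
$$\alpha_{k+1}=\alpha_k+\sqrt\delta\,U(g+\sqrt\delta\,\zeta_k).$$

The output is $\hat\alpha=\alpha_K+\sqrt\epsilon\,\zeta_K$, expressed in the original coordinates. The function (4.3) is concave. The set (4.4) is convex and contains a ball of inverse polynomial radius about $I$. Hence Step 2, and with it the whole algorithm, takes polynomial time.

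### 4.2. Choice of the weights

In model (b), and for normal data, unit weights suffice. In models (a) and (c) one can take $\omega_i=R_i^{-p}$, where $R_i=|B^{-1}(x_i-\mu)|$ and $p=1$ in (a).

When the law of $S$ in (c) is fixed, these weights can be estimated without knowing any parameter. Split the pooled sample at random into halves. From differences of disjoint pairs in the first half, compute Tyler's (1987) scatter estimate $\hat\Sigma$. Let $\hat\nu$ be the coordinatewise median of $\hat\Sigma^{-1/2}x_i$ over the second half, and put
$$\rho_i=|\hat\Sigma^{-1/2}x_i-\hat\nu|,\qquad\omega_i=(\rho_i+N^{-1/8}\operatorname{med}_j\rho_j)^{-p}.\tag{4.5}$$

## 5. Concluding remarks

The lower bound on chance separation in Theorem 3.1 depends on the data cloud only through (D1) and (D2). Theorem 3.2 therefore says that, to first order, samples from the three models are the hardest to separate by chance among all such clouds. It also says that heavy tails and the degree of the surface affect the leading term only through the number of coefficients.

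The agreement between the algorithm and the optimum is delicate. It uses the concavity of $(\xi'')^{-1/2}$ on $[q_*,1)$, and this function has its point of inflection exactly at $q_*$.

We have not obtained rates for the error terms, and we make no claim about practical running times. The analysis of the algorithm covers labels assigned at random, and does not cover two different populations. The extreme values of the constant over all clouds in general position are not determined here.

## Appendix. Proofs

We use three published results. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Result A.1** (Dudley 1978; Haussler 1995; Giné and Guillou 2001). *Let $\mathcal G$ be a linear space of functions of dimension $r$, let $0<t<1/2$, and let the $\sigma_i$ be independent, centred and uniformly bounded.*

(i) *For any probability measure, each of the classes $\{\operatorname{sgn}g\}$ and $\{\arctan g\}$, $g\in\mathcal G$, splits into at most $(C/t)^r$ sets of $L_1$ diameter at most $t$.*

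(ii) *For any fixed points, $\mathrm E\sup_g|\sum_{i\le N}\sigma_i\operatorname{sgn}g(x_i)|\le C\sqrt{rN}$.*

(iii) *Let the $(x_i,\sigma_i)$ be independent and identically distributed, with $\sigma_i$ independent of $x_i$. For $h=\operatorname{sgn}g$, let $X_i(h)$ be $\sigma_ih(x_i)$ or $\pm\{h(x_i)-\mathrm Eh\}$. Then*
$$\mathrm E\sup_{\Pr(h\ne h')\le t}\Big|\sum_{i\le N}\{X_i(h)-X_i(h')\}\Big|\le C\big\{\sqrt{rNt\log(1/t)}+r\log(1/t)\big\}.$$

**Result A.2** (Talagrand 1996). *A convex $\ell$-Lipschitz function of independent, uniformly bounded variables differs from its median by more than $t$ with probability at most $4\exp(-ct^2/\ell^2)$.*

**Result A.3** (Chen and Sen 2017, Theorem 1). *Let $\xi_0$ be a polynomial with non-negative coefficients and $\xi_0(0)=0$. Let $Y$ be the centred Gaussian process on the unit sphere of $\mathbb R^m$ with covariance $\xi_0(u^Tu')$. For every continuous, positive, non-increasing and concave function $\chi$ on $[0,1]$,*
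$$\limsup_{m\to\infty}\frac{\mathrm E\max Y}{\sqrt m}\le\frac12\Big\{\xi_0'(0)\chi(0)+\int_0^1\Big(\xi_0''\chi+\frac1\chi\Big)dq\Big\}.$$

In their notation, $\chi(q)=L-\int_0^q\alpha$. The linear part of $Y$ becomes their external field after conditioning on it and rotating the sphere.

Until the end of the proof of Theorem 3.1 we work with the prepared data. Constants may depend on $\epsilon$ and the range of $\lambda$, and $o(1)$ refers to fixed $\epsilon$ and $\delta$. For $t\in\mathbb C^N$, put
$$M(t)=\frac mN\sum_it_iv_iv_i^T,\qquad|t|_N^2=\frac1N\sum_i|t_i|^2 .$$
By (D1), $\vartheta\to0$, and a fraction at most $\sqrt\vartheta$ of the observations is set aside. Thus $\|M(\mathbf 1)\|\le1+o(1)\le2$. Since $\tau\{M(\mathbf 1)\}=1$, it follows that $\|M(\mathbf 1)-I\|_2\to0$. Splitting the sum defining $\kappa$ at $|v_i^Tv_j|=t$ and using (D2) gives $\kappa\to0$. The diagonal terms give $\kappa\ge m/N$.

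For each batch, $\mathrm E\|M(\mathbf 1_{I_l})-(s_{l+1}-s_l)M(\mathbf 1)\|_2^2\le m/N$. We may therefore condition on batches satisfying
$$\|M(\mathbf 1_{I_l})-(s_{l+1}-s_l)I\|_2\to0\quad\text{for every }l.\tag{A.1}$$
By Result A.1(ii), the exceptional partitions contribute $o(\sqrt{mN})$ to the expected value of $\sum\sigma_ih_{\hat\alpha}(x_i)$. Taking traces in (A.1), and using $s'\le2$, gives $|I_l|\le3\delta N$ for large $N$.

**Lemma A.1.** *For every complex matrix $U$ and every vector $t$,*
$$|(v_i^TUv_i)_i|_N\le\sqrt2\,\|U\|_2,\qquad\|M(t)\|_2\le\sqrt2\,|t|_N,$$
$$\frac m{N^2}\sum_{i,j}|v_i^TUv_j|^2\le4\|U\|^2,\qquad\frac m{N^2}\sum_{i,j}|v_i^TUv_j|^4\le\kappa\|U\|^4.$$

**Proof.** The first inequality follows from $N^{-1}\sum|Uv_i|^2=\tau\{U^*UM(\mathbf 1)\}$. The second is its dual, because $\tau\{M(t)U\}=N^{-1}\sum t_iv_i^TUv_i$. The left side of the third equals $\tau\{UM(\mathbf 1)U^*M(\mathbf 1)\}$. For the fourth, put $T=\sum_iv_i^{\otimes4}$. Then
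$$\sum_{i,j}|v_i^TUv_j|^4=T^T(U\otimes U\otimes\bar U\otimes\bar U)T\le\|U\|^4|T|^2=\|U\|^4\sum_{i,j}(v_i^Tv_j)^4.\qquad\square$$

Let $\eta_k(\alpha)$ be the value of $\eta$ when $\alpha_k$ is replaced by $\alpha$. Let $\Lambda_k(\sigma,\alpha)$ be the corresponding maximum of (4.3) over (4.4). Since $A=I$ is feasible, $\Lambda_k\ge0$. We first treat vectors $\alpha$ that do not depend on the labels.

**Lemma A.2.** *Fix $k$ and $\beta>0$, and let $t_N\to0$. For large $N$, every fixed $\alpha$ with $\eta_k(\alpha)\le t_N$ satisfies*
$$\Pr\big\{\Lambda_k(\sigma,\alpha)<(1-\epsilon)(a_k^2+b_k^2)^{1/2}-\beta\big\}\le4\exp(-c\beta^2m/t_N).$$

**Proof.** Write $a,b,\eta$ for $a_k,b_k,\eta_k(\alpha)$. If $k=0$, then $b=0$ and $A=I$ suffices, so assume $b>0$.

The function $\Lambda_k(\cdot,\alpha)$ is a maximum of affine functions of $\sigma$. By the second constraint in (4.4), their gradients have length at most $C\sqrt{\eta/m}$. In view of Result A.2, it is enough to find a matrix that, with probability tending to one, is feasible and has value at least $(1-\epsilon)(a^2+b^2)^{1/2}-\beta/2$.

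Put $w_j=I\{j\in O_k\}\Psi_k''(v_j^T\alpha)$ and $e_j=\sqrt{m/N}\,w_j$, so that $|e_j|\le C\sqrt\kappa$. For $\operatorname{Im}z\ge1$, let $R=(H-z)^{-1}$. By the rank-one update formula, changing $\sigma_j$ changes $v_i^TRv_i$ by at most $C|e_j||v_i^TRv_j|^2$. The Efron–Stein inequality and Lemma A.1 give
$$\frac1N\sum_i\operatorname{var}(v_i^TRv_i)\le C\kappa.\tag{A.2}$$

Let $R_j$ be the resolvent with the $j$th term of $H$ removed, and put $r_j=v_j^TR_jv_j$. Then $v_j^TR=v_j^TR_j/(1+e_j\sigma_jr_j)$. The mean of $\sigma_j/(1+e_j\sigma_jr_j)$ over $\sigma_j$ is $-e_jr_j+O(e_j^2)$. Substitute this in $HR=\sum e_j\sigma_jv_jv_j^TR$, and then express $v_j^TR_j$ through $v_j^TR$ again. We obtain
$$I+z\,\mathrm ER=\mathrm E(HR)=-\mathrm E\{M(t)R\},\qquad t_j=w_j^2\{v_j^TRv_j+O(\sqrt\kappa)\}.$$
By (A.2) and Lemma A.1, replacing $t_j$ by $w_j^2v_j^T(\mathrm ER)v_j$ costs $O(\sqrt\kappa)$ in $\|\cdot\|_2$.

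Let $\nu_b$ be the semicircle law on $[-2b,2b]$. Its Stieltjes transform $\varpi$ satisfies $1+z\varpi+b^2\varpi^2=0$. With $D=\mathrm ER-\varpi I$, subtraction gives
$$(z+b^2\varpi)D=-\varpi(V-b^2I)\mathrm ER-M\big((w_j^2v_j^TDv_j)_j\big)\mathrm ER+O(\sqrt\kappa).$$
Here $|z+b^2\varpi|\ge\operatorname{Im}z$, and the second term on the right has norm at most $2\max w_j^2\,\|D\|_2$. Hence $\|D\|_2\le C\eta$ whenever $\operatorname{Im}z\ge z_0=1+4\sup(\Psi_k'')^2$. Together with (A.2), this gives
$$\mathrm E\,|(v_i^TRv_i-\varpi)_i|_N^2\le C\eta^2\qquad(\operatorname{Im}z\ge z_0).\tag{A.3}$$

Let $\mathcal R$ be the span of the real and imaginary parts of the functions $x\mapsto(x-z)^{-1}$ with $\operatorname{Im}z\ge z_0$. It is dense in $C_0(\mathbb R)$, because a measure that annihilates it has zero Stieltjes transform. Since $\tau(R)=N^{-1}\sum v_i^TRv_i+o(1)$, (A.3) shows that the spectral distribution of $H$ converges to $\nu_b$ in probability. As $\mathrm E\tau(H^2)$ is bounded, the convergence extends to continuous test functions of linear growth.

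For $0\le\theta\le1-\epsilon$, put $\psi(x)=\sqrt{1-\theta^2}/(1-\theta x/b+\theta^2)$. Its coefficients in the orthonormal Chebyshev polynomials of $\nu_b$ are $\sqrt{1-\theta^2}\,\theta^j$. Therefore
$$\int\psi\,d\nu_b=\sqrt{1-\theta^2},\qquad\int\psi^2d\nu_b=1,\qquad\int x\psi^2d\nu_b=2b\theta.$$
On $[-2b,2b]$ we have $2/L\le\psi^2\le L/2$. So $\psi^2$ can be approximated uniformly there by a function $f$ that is a constant plus a member of $\mathcal R$, with $1/L\le f\le L$ on $\mathbb R$ and $\int f\,d\nu_b=1$.

Take $A=f(H)$. By (A.3), $\mathrm E|(v_i^TAv_i-1)_i|_N^2\le C_f\eta^2$, so $A$ is feasible with probability at least $1-C_f\eta$. The limit in probability of its value can be made arbitrarily close to $a\sqrt{1-\theta^2}+b\theta$. For $\theta=(1-\epsilon)b/(a^2+b^2)^{1/2}$, this is at least $(1-\epsilon)(a^2+b^2)^{1/2}$. $\square$

We now turn to the actual iterates. Let $\mathrm E_k$ denote expectation given $\alpha_0,\ldots,\alpha_k$ and the labels in $O_k$. The labels in $I_k$ are independent of these. Under $\mathrm E_k$, the step $u=\alpha_{k+1}-\alpha_k$ therefore has mean zero and covariance exactly $\delta A$. Moreover,
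$$v_i^Tu=\sum_{j\in I_k}c_{ij}\sigma_j+\delta\,v_i^TU\zeta_k,\qquad c_{ij}=\sqrt{m/N}\,\Psi_k'(y_j)\,v_i^TUv_j.\tag{A.4}$$
Since $\|U\|\le\sqrt{L/\delta}$, we have $\max|c_{ij}|=o(1)$. Also $\sum_jc_{ij}^2\le\delta L$.

**Lemma A.3.** *At every step $k$, $\mathrm E\,\eta_k(\alpha_k)\to0$ and $\mathrm E\|\Gamma-a_k^2I\|_2\to0$.*

**Proof.** We prove by induction on $k$ that
$$\mathrm E\Big\|\frac mN\sum_{i\in I_l}\{\phi(v_i^T\alpha_k)-\mathrm E\phi(\sqrt{q_k}Z)\}v_iv_i^T\Big\|_2\to0\tag{A.5}$$
for every batch $I_l$ and every bounded $\phi$ with three bounded derivatives. By (4.1) and (A.1), (A.5) implies both assertions at step $k$. It is trivial for $k=0$.

Assume (A.5) at step $k$, and put $\tilde\phi(y)=\mathrm E\phi(y+\sqrt\delta Z)$. Write
$$\phi(y_i+v_i^Tu)=\tilde\phi(y_i)+d_i+d_i',\qquad d_i=\mathrm E_k\phi(y_i+v_i^Tu)-\tilde\phi(y_i).$$
The induction hypothesis applies to $\tilde\phi$.

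By Lindeberg's replacement argument, substituting normal variables for the $\sigma_j$ in (A.4) changes the conditional means and covariances of the $\phi(y_i+v_i^Tu)$ by $o(1)$, uniformly in the indices. For jointly normal arguments, the covariance of two Lipschitz functions is bounded by a constant times the absolute covariance of the arguments. Hence
$$|d_i|\le C|v_i^TAv_i-1|+o(1),\qquad|\mathrm E_k(d_i'd_j')|\le C|v_i^TAv_j|+o(1).$$
By Lemma A.1 and (4.4), the $d_i$ contribute at most $C\,\mathrm E\sqrt{\eta_k(\alpha_k)}+o(1)=o(1)$. The conditional mean square of the contribution of the $d_i'$ is at most
$$\frac m{N^2}\sum_{i,j}(v_i^Tv_j)^2\{C|v_i^TAv_j|+o(1)\}\le C\sqrt\kappa+o(1),$$
by the Cauchy–Schwarz inequality and Lemma A.1. $\square$

**Proof of Theorem 3.1.** In this proof, the constants $C$ and $c$ and those implied by $O(\cdot)$ do not depend on $\delta$. Put
$$J_k=(mN)^{-1/2}\sum_{i\in O_k}\sigma_i\Psi_k(v_i^T\alpha_k).$$

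(i) *Dependence of the iterates on the labels.* Let $k\ge1$. Given all the labels and the earlier iterates, $\alpha_k$ is normal with covariance $\delta^2UU^T$, where $U$ belongs to the previous step. Since $\|\Gamma\|\le C/\delta$, this covariance is at least $c\delta^3I$. So the conditional density of $\alpha_k$ given $\sigma$ is at most $(c\delta^3)^{-m/2}$.

The steps are martingale differences, so $\mathrm E|\alpha_k|^2\le Lm$. The ball $\{|\alpha|^2\le\rho m\}$ has volume at most $(2\pi e\rho)^{m/2}$. Thus, for every set $\mathcal B$ and every $\rho>0$,
$$\Pr\{(\sigma,\alpha_k)\in\mathcal B\}\le\frac L\rho+\Big(\frac{C\rho}{\delta^3}\Big)^{m/2}\sup_\alpha\Pr\{(\sigma,\alpha)\in\mathcal B\}.\tag{A.6}$$

By Lemma A.3, there is a sequence $t_N\to0$ with $\Pr\{\eta_k(\alpha_k)\le t_N\}\to1$. Apply (A.6) to the set on which $\eta_k(\alpha)\le t_N$ and the event in Lemma A.2 occurs. Let $N\to\infty$ and then $\rho\to\infty$. Since $\Lambda_k\ge0$ and $\beta$ is arbitrary,
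$$\mathrm E\,\Lambda_k(\sigma,\alpha_k)\ge(1-\epsilon)(a_k^2+b_k^2)^{1/2}-o(1).\tag{A.7}$$
For $k=0$, this follows by taking $A=I$.

(ii) *The old batches.* Put $t_i=v_i^TAv_i-1$. If $u$ were normal, $\mathrm E_k\Psi_{k+1}(y_i+v_i^Tu)$ would equal $\Psi(q_k-\delta t_i,y_i)$. By Lindeberg's argument, the error is at most $C\sum_j|c_{ij}|^3$. After summation over $i$ and division by $\sqrt{mN}$, it is at most
$$C\frac m{N^2}\sum_{i,j}|v_i^TUv_j|^3\le C\|U\|^3\sqrt\kappa=o(1),$$
by the Cauchy–Schwarz inequality and Lemma A.1.

As $\partial_q\Psi=-\Psi''/2$, we may write
$$\Psi(q_k-\delta t,y_i)=\Psi_k(y_i)+\tfrac12\delta t\,\Psi_k''(y_i)+\phi_i(t),$$
where $\phi_i(0)=0$ and $|\phi_i'|\le C\delta^2$ on $[-1,L]$. The old batches therefore contribute at least
$$\tfrac12\delta\,\tau\{H(A-I)\}-\Omega(\sigma,\alpha_k)-o(1)$$
to $\mathrm E_kJ_{k+1}-J_k$, where
$$\Omega(\sigma,\alpha)=\sup_{0\preceq A\preceq LI}(mN)^{-1/2}\Big|\sum_{i\in O_k}\sigma_i\phi_i(v_i^TAv_i-1)\Big|$$
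and $\phi_i$ is formed with $y_i=v_i^T\alpha$.

For fixed $\alpha$, symmetrization and the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) give $\mathrm E\Omega\le C\delta^2\,\mathrm E\|H'\|_2\le C\delta^2$. Here $H'=\sqrt{m/N}\sum_{i\in O_k}\pm v_iv_i^T$, with independent random signs. Also, $\Omega(\cdot,\alpha)$ is convex and $C\delta^2/\sqrt m$-Lipschitz. By Result A.2,
$$\Pr\{\Omega(\sigma,\alpha)>C\delta^2(1+t)\}\le4e^{-mt^2}.$$
Using (A.6) with $\rho=e^{t^2}$, the same event for $\alpha_k$ has probability at most $Le^{-t^2}+4(C\delta^{-3}e^{-t^2})^{m/2}$. Integration over $t$ yields
$$\mathrm E\,\Omega(\sigma,\alpha_k)\le C\delta^2\sqrt{\log(2/\delta)}=O(\delta^{3/2}).$$

(iii) *The new batch.* For $j\in I_k$, Taylor expansion in $\sigma_j$ gives
$$\mathrm E_k\{\sigma_j\Psi_{k+1}(y_j+v_j^Tu)\}=c_{jj}\,\mathrm E_k\Psi_{k+1}'(y_j+v_j^Tu)+O(c_{jj}^2).$$
The variable $v_j^Tu$ is centred with variance at most $\delta L$, so the last expectation is $\Psi_k'(y_j)+O(\delta)$. We have $|I_k|\le3\delta N$ and $|c_{jj}|\le C\{m/(N\delta)\}^{1/2}$. Hence the new batch contributes
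$$\delta\,\tau(U\Gamma)+O(\delta^{3/2})+o(1).$$
For $x\ge0$, we have $|x/\sqrt{x+\delta}-\sqrt x|\le\sqrt\delta$ and $|\sqrt x-a_k|^2\le|x-a_k^2|$. By Lemma A.3, it follows that
$$\mathrm E\,\tau(U\Gamma)\ge a_k\,\mathrm E\,\tau(A^{1/2})-\sqrt{L\delta}-o(1).$$

(iv) *Summation.* Combining (ii), (iii) and (A.7), we get
$$\mathrm EJ_{k+1}-\mathrm EJ_k\ge\delta(1-\epsilon)(a_k^2+b_k^2)^{1/2}-C\delta^{3/2}-o(1).$$
We have $J_0=0$, and $O_K$ contains all the indices. Averaging over $\zeta_K$ turns $\operatorname{sgn}(v_i^T\hat\alpha)$ into $\Psi_K(v_i^T\alpha_K)$.

As $\delta\to0$, the sum $\sum_k\delta(a_k^2+b_k^2)^{1/2}$ converges to $\int_0^{1-\epsilon}\sqrt{(s\xi')'}$. By (4.2), we can choose $\epsilon$ and then $\delta$ so that, for large $N$,
$$\mathrm E\sum_i\sigma_i\operatorname{sgn}(v_i^T\hat\alpha)\ge(c_*-\gamma/2)\sqrt{mN}.\tag{A.8}$$

The relabelling in preparation (i) changes all such sums by $O(\sqrt N)$ in mean. By Result A.1(ii), the observations set aside change them by $o(\sqrt{mN})$ in mean. The first assertion now follows from (2.1). For independent labels, $\max_\alpha\sum\sigma_ih_\alpha(x_i)$ has variance $O(N)$ by the Efron–Stein inequality. This gives the second assertion. $\square$

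**Lemma A.4.** *In models* (a)–(c), *the weights of Section 4.2 satisfy* (D1) *and* (D2) *in probability.*

**Proof.** In model (b), let $\varphi(x)=y$. In (a) and (c), let $\varphi(x)$ list an orthonormal basis of the spherical harmonics of degree $p$, evaluated at $y/|y|$. In each case $\varphi$ has $m'\sim m$ coordinates and
$$\mathrm E\varphi\varphi^T=I,\qquad\mathrm E(a^T\varphi)^4\le C|a|^4,\qquad|\varphi|^2/m'\to1\text{ in mean}.$$
For harmonics, $|\varphi|^2=m'$ identically, and the fourth moment bound is the inequality $\|Y\|_4\le3^{p/2}\|Y\|_2$ of Beckner (1992).

Let $X$ have rows $\varphi(x_i)^T/\sqrt N$, put $Q=XX^T$, and let $\|\cdot\|_F$ be the Frobenius norm. Then $\mathrm E\|X^TX-I\|_F^2\le Cm^2/N=o(m)$. The matrix $Q$ satisfies (D1) in mean. It also satisfies (D2) in mean. Indeed, its diagonal contributes $O(m/N)$, and its other entries contribute at most $\mathrm E\{\varphi(x_1)^T\varphi(x_2)\}^4/(t^2m^3)=O(1/m)$.

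We claim that $\|(I-P)X\|_F^2=o_P(m)$. In (b) this quantity is zero. In (a) and (c), the range of $P$ contains the columns of $\operatorname{diag}(\omega_iR_i^p)X$. So it suffices that, after multiplying all weights by a common factor,
$$N^{-1}\sum_i(\omega_iR_i^p-1)^2\to0\quad\text{in probability.}\tag{A.9}$$
This is clear for $\omega_i=R_i^{-p}$, and for normal data with unit weights.

Consider the weights (4.5). Lau and Ramachandran (2025, Theorem 1.1) prove that, for elliptic data, Tyler's estimate has relative operator norm error at most $t$ with high probability once the sample size exceeds $Cd/t^2$. After rescaling $\hat\Sigma$, all singular values of $\hat\Sigma^{-1/2}B$ are thus $1+o_P(1)$. Given such a $\hat\Sigma$, Hoeffding's inequality shows that every coordinate of $\hat\nu-\hat\Sigma^{-1/2}\mu$ is at most $N^{-1/4}$ in absolute value, except with probability $2de^{-c\sqrt N}$. Hence, uniformly in $i$,
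$$\rho_i=\{1+o_P(1)\}R_i+O_P(\sqrt dN^{-1/4}).$$
Also, $R_i/\sqrt d$ converges in law to $S$. So $\max_i\omega_iR_i^p\le1+o_P(1)$, and $\omega_iR_i^p\to1$ for all but $o_P(N)$ indices. This proves (A.9).

It follows that
$$\|P-Q\|_F^2=m-2\|PX\|_F^2+\|X^TX\|_F^2=o_P(m).$$
Since $P-Q$ has rank at most $2m$, we get $\sum_i|P_{ii}-Q_{ii}|\le\sqrt{2m}\,\|P-Q\|_F=o_P(m)$, which gives (D1). Condition (D2) follows from the inequality $x^2I\{|x|>2t\}\le4y^2I\{|y|>t\}+4(x-y)^2$. $\square$

The next lemma shows that the classifiers are essentially no farther apart than points of a sphere. Its proof for polynomials uses a weak regularity argument (Frieze and Kannan 1999) and Gaussian integration by parts, in the spirit of De and Servedio (2014).

**Lemma A.5.** *Fix $t>0$. In models* (a)–(c), *the class $\{h_\alpha\}$ splits into $\exp\{o(m)\}$ pieces, and each $h$ can be given a unit vector $u(h)\in\mathbb R^m$, so that within each piece*
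$$\Pr(h\ne h')\le\pi^{-1}\arccos\{u(h)^Tu(h')\}+t.\tag{A.10}$$

**Proof.** Let $y$ be spherically symmetric, and let $u,u'$ be unit vectors at angle $\theta$. Condition on the length of the projection of $y$ on their plane. The events $\{u^Ty+b>0\}$ and $\{u'^Ty+b>0\}$ become arcs of a circle that differ by a rotation through $\theta$. Hence
$$\Pr\{\operatorname{sgn}(u^Ty+b)\ne\operatorname{sgn}(u'^Ty+b)\}\le\theta/\pi.\tag{A.11}$$
In model (a), give the two constant classifiers their own pieces, and group the others according to $\Pr(h=1)$, in intervals of length $t$. Then (A.10) follows from (A.11).

In models (b) and (c), the surfaces of less than full degree form a space of dimension $o(m)$, and Result A.1(i) deals with them. For the other surfaces we fix a small $\beta>0$ and write $h=\operatorname{sgn}(g+R)$ as follows.

In (b), we have $h=\operatorname{sgn}(a^Ty+b)$ with $|a|=1$. Let $\mathcal E=\{j:|a_j|>\beta\}$, let $R=\sum_{j\notin\mathcal E}a_jy_j$, and let $g$ be the rest.

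In (c), divide the polynomial by $S^p$. It becomes $I_p(T)$ plus a member of a fixed space of dimension $O(d^{p-1})$, whose members have degree less than $p$ in $G$. Here $T$ is a symmetric $p$-tensor, normalized so that $|T|=1$, and $I_p(T)$ is the corresponding Hermite polynomial in $G$.

For $1\le r<p$, fix a $1/4$-net of the unit sphere of $r$-tensors. Start with $\mathcal E=\{0\}$, and let $T'$ denote the component of $T$ orthogonal to $\mathcal E$. As long as $|\langle T',T_1\otimes T_2\rangle|>\beta$ for net points of orders $r$ and $p-r$, enlarge the space $\mathcal E$ by the symmetrization of $T_1\otimes T_2$. Each enlargement reduces $|T'|^2$ by at least $\beta^2$, so the process ends after at most $\beta^{-2}$ steps. Then $T'$, viewed as a $d^r\times d^{p-r}$ matrix, has operator norm at most $2\beta$ for $1\le r<p$. Put $R=I_p(T')$, and let $g$ be the rest.

In both models there are $\exp\{o(m)\}$ possibilities for $\mathcal E$. Given $\mathcal E$, the function $g$ lies in a space of dimension $o(m)$. Form pieces on which $\mathcal E$ is fixed, $\arctan g$ varies by at most $\beta$ in $L_1$, and the standard deviation of $R$ varies by at most $\beta$. By Result A.1(i), $\exp\{o(m)\}$ pieces suffice. Let $u(h)$ be the direction of the coefficient vector or tensor of $R$, chosen arbitrarily if $R=0$.

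We show that (A.10) holds, uniformly in $d$, when $\beta$ is small. Otherwise there are violating pairs $h=\operatorname{sgn}(g+R)$ and $h'=\operatorname{sgn}(g'+R')$ along a sequence $\beta\to0$. Pass to a subsequence on which $u(h)^Tu(h')$ converges and $(g,g',R,R')$ converges in law. The limit has the form $(g_\infty,g_\infty,Y,Y')$, with $g_\infty\in[-\infty,\infty]$.

We claim that $(Y,Y')$ is centred normal, with equal variances, and independent of $g_\infty$. In (b) this follows from Lyapunov's theorem.

In (c), let $\tilde R$ be a fixed linear combination of $R$ and $R'$. Let $Q$ be a polynomial in $G$ of degree at most $p$ with $\mathrm EQ^2\le1$. The product formula for Hermite polynomials (Nourdin and Peccati 2012, Theorem 2.7.10) gives
$$\mathrm E\big|p^{-1}\nabla\tilde R^T\nabla Q-\mathrm E(\tilde RQ)\big|^2\le C\beta^2,$$
because every non-constant term contracts the tensor of $\tilde R$ over at least one and at most $p-1$ indices. The same bound applies with $\tilde R$ in place of $Q$. Gaussian integration by parts gives $\mathrm E(\tilde Rf)=p^{-1}\mathrm E(\nabla\tilde R^T\nabla f)$. If $\mathrm E(\tilde RQ)=0$, the characteristic function $\psi(\theta,\theta')$ of $(\tilde R,Q)$ therefore satisfies
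$$\partial_\theta\psi=-\theta\operatorname{var}(\tilde R)\,\psi+O(\beta)$$
on bounded sets. Thus $(R,R')$ is asymptotically normal and independent of $Q$.

For a given value of $S$, write $g=\ell Q$ with $\ell\ge0$ and $\mathrm EQ^2=1$, taking $Q=1$ if $g=0$. The tensor of top degree of $g$ lies in $\mathcal E$, so $\mathrm E(\tilde RQ)=0$. Carbery and Wright (2001) proved that $\Pr(|Q|\le x)\le Cx^{1/p}$. So every limit law of $Q$ has no atom at zero, and the asymptotic independence passes to $\arctan(\ell Q)$, whatever the behaviour of $\ell$. This holds along every sequence of values of $S$, and $(R,R')$ does not depend on $S$. The claim follows.

Finally, $\Pr(|g+R|\le x)\to0$ as $x\to0$, uniformly over the class. In (c), this is the Carbery–Wright inequality given $S$, since $|T|=1$. In (b), $a^Ty$ has a density bounded by $\sqrt2$ times the bound for the coordinates (Rudelson and Vershynin 2015, Theorem 1.2). Hence $\Pr(h\ne h')$ converges to $\Pr\{\operatorname{sgn}(g_\infty+Y)\ne\operatorname{sgn}(g_\infty+Y')\}$. This is zero if $Y=Y'=0$. Otherwise the correlation of $Y$ and $Y'$ is $\lim u(h)^Tu(h')$, and (A.11) gives a contradiction. $\square$

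Let $W$ be the centred Gaussian process with $\mathrm EW(h)W(h')=\mathrm E\{h(x)h'(x)\}$. For $0<t<1/2$, let $\mathcal N_t$ be a $t$-net of $\{h_\alpha\}$ for the distance $\Pr(h\neq h')$. By Result A.1(i), we may take $\log|\mathcal N_t|\le Cm\log(1/t)$.

**Lemma A.6.** *For each choice of $X_i$ in Result A.1*(iii),
$$\Big|\mathrm E\sup_h\sum_{i\le N}X_i(h)-\sqrt N\,\mathrm E\max_{\mathcal N_t}W\Big|\le\big\{C\sqrt{t\log(1/t)}+o(1)\big\}\sqrt{mN}.$$

**Proof.** By Result A.1(iii), we may restrict the supremum to $\mathcal N_t$. For $0<\beta\le1$, replace the maximum by $f(w)=\beta^{-1}\log\sum_{h\in\mathcal N_t}e^{\beta w(h)}$, at a cost of at most $\beta^{-1}\log|\mathcal N_t|$. Let $\langle\cdot\rangle$ denote the average over $h$ with weights proportional to $e^{\beta w(h)}$. By Jensen's inequality, for $0\le\theta\le1$,
$$\Big|\frac{d^3}{d\theta^3}f(w+\theta X)\Big|\le8\beta^2\big\langle|X|^3e^{\beta\theta(X-\langle X\rangle)}\big\rangle.$$
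The expectation of the right side is at most $C\beta^2$, both for $X=X_i$ and for a Gaussian vector with the same covariance. Replacing the $X_i$ by such vectors one at a time thus costs at most $CN\beta^2$.

For $\beta=(m/N)^{1/3}$, the total error is $O(m^{2/3}N^{1/3})=o(\sqrt{mN})$. The resulting Gaussian process is $\sqrt N$ times either $W(h)$ or $W(h)-W(1)\mathrm Eh$. The expected maxima of these two processes differ by at most one. $\square$

**Proof of Theorem 3.2.** We first evaluate the bound in Result A.3. The function $\phi=(\xi'')^{-1/2}$ is a multiple of $q^{-1/2}(1-q^2)^{3/4}$. It is decreasing, and
$$\frac{\phi''}\phi=\frac34\Big\{\frac1{q^2}-\frac{q^2}{(1-q^2)^2}\Big\}\le0\qquad\text{for }q\ge q_*.$$
Hence $\chi(q)=\phi(\max\{q,q_*\})+\beta$ is admissible for every $\beta>0$.

The Taylor coefficients of $\xi$ are non-negative and sum to one. Let $\xi_0$ be a truncation of this series, and let $Y$ be the corresponding process. Use $\xi_0''\le\xi''$ and $\xi'(q_*)=q_*\xi''(q_*)$, and let $\beta\to0$. We obtain
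$$\limsup\frac{\mathrm E\max Y}{\sqrt m}\le q_*\sqrt{\xi''(q_*)}+\int_{q_*}^1\sqrt{\xi''(q)}\,dq=c_*.$$

Choose the truncation so that $|\xi-\xi_0|\le t/4$ on $[-1,1]$. For $h,h'$ in one piece of Lemma A.5,
$$\mathrm E\{W(h)-W(h')\}^2=4\Pr(h\ne h')\le\mathrm E\{Y(u(h))-Y(u(h'))\}^2+5t.$$
Add independent normal variables of variance $5t/2$ to the $Y(u(h))$, and apply the Sudakov–Fernique inequality. The expected maximum of $W$ over the points of $\mathcal N_t$ in one piece is then at most $\mathrm E\max Y+(5t\log|\mathcal N_t|)^{1/2}$. By Gaussian concentration, maximizing over the $\exp\{o(m)\}$ pieces adds $o(\sqrt m)$.

Now apply Lemma A.6 and let $t\to0$. For independent labels, this gives
$$\limsup\,(mN)^{-1/2}\,\mathrm E\sup_h\sum_i\sigma_ih(x_i)\le c_*.$$

For the lower bound, condition on the pooled sample and the weights. By Lemma A.4, every subsequence has a further subsequence along which (D1) and (D2) hold almost surely. Apply Theorem 3.1 there, and use dominated convergence, which Result A.1(ii) permits. Thus the normalized expected supremum converges to $c_*$, and the normalized expected value at $\hat\alpha$ has lower limit at least $c_*-\gamma$.

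The supremum has variance $O(N)$, and passing to fixed class sizes changes it by $O(\sqrt N)$ in mean. All the assertions now follow from (2.1). $\square$

**Proof of Corollary 3.1.** Lemma A.6 compares all three choices of $X_i$ with the same Gaussian maximum. So, by the preceding proof,
$$\mathrm E\sup_h\pm\sum_i\{h(x_i)-\mathrm Eh\}=\{c_*+o(1)\}\sqrt{mN}$$
for either sign. Both suprema have variance $O(N)$. It remains to note that $I\{\alpha^Tz>0\}=(1+h_\alpha)/2$. $\square$

**Proof of Corollary 3.2.** The error $|HD(x,F_N)-HD(x,F)|$ is at most the supremum in Corollary 3.1, and $HD(\mu,F)=1/2$. This gives the upper bound for both quantities.

For the lower bound, take independent symmetric signs $\sigma_i$ and put $z_i=\sigma_i(x_i-\mu)$, with $m=d$. By symmetry, the $z_i$ are independent of the signs. With weights $1/R_i$, they satisfy (D1) and (D2) in probability, by the proof of Lemma A.4. Almost surely $\sigma_i\operatorname{sgn}(\hat\alpha^Tz_i)=\operatorname{sgn}\{\hat\alpha^T(x_i-\mu)\}$. The proof of Theorem 3.1, through (A.8), therefore gives, for large $N$,
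$$\mathrm E\,HD(\mu,F_N)\le\mathrm E\,F_N\{x:\hat\alpha^T(x-\mu)\le0\}\le\tfrac12-\tfrac12(c_*-\gamma)\sqrt{d/N}.$$
Since $\gamma$ is arbitrary and $HD(\mu,F_N)$ has variance $O(1/N)$, the proof is complete. $\square$
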